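# Recovering a Block with Approximate Frequent Itemsets: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

An $l\times l$ block of 1s is placed in an $n\times n$ matrix of 0s, and each entry is flipped independently with probability $p$. The main theorem of Liu, Paulsen, Sun, Wang, Nobel and Prins concerns the largest square submatrix whose rows and columns each contain at most a fraction $p_0$ of 0s. For fixed $0<p<p_0<1/2$ and large $n$, it asserts that this submatrix is likely to be close to the block once $l$ exceeds a stated multiple of $\ln n$.

This paper gives a three-step proof that uses only binomial tail bounds and the union bound, and that removes one of the theorem's two error terms. The proof needs $l\ge 2D^{-1}\ln n$, where $D$ is the relative entropy of Bernoulli$(1-p_0)$ with respect to Bernoulli$(p)$. The original hypothesis implies this condition for every pair $(p,p_0)$ for which the original statement is true, including all pairs with $p\ge0.01$. A separate argument shows that the statement is false for the remaining pairs, and that the constant $2D^{-1}$ cannot be lowered.

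## 1 Introduction

Many data sets can be written as binary matrices, in which a frequent itemset appears as a submatrix of 1s. A small amount of noise destroys large submatrices of this kind. Liu *et al.* [8] therefore studied approximate frequent itemsets (AFIs), which allow a bounded fraction of 0s in every row and column. Their main theoretical result, Theorem 1 of [8], says that the AFI criterion can find a block hidden by noise. That result is the subject of this paper.

**1.1 The Recovery Problem** Fix $0<p<p_0<1/2$ throughout, and put $\tau=1-p_0$ and $\delta=p_0-p$. A submatrix is identified with its set of cells, and its rows and columns need not be adjacent. Let $C^*$ be an $l\times l$ submatrix of an $n\times n$ array. The observed matrix $\mathbf Y$ has independent entries, which are Bernoulli$(1-p)$ on $C^*$ and Bernoulli$(p)$ elsewhere.

**Definition 1.1.** *A submatrix of $\mathbf Y$ is an AFI if the fraction of 1s in each of its rows and columns is at least $\tau$. The estimate $\hat C$ is a largest square AFI, and its overlap with the block is*
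$$\Lambda=|\hat C\cap C^*|\,/\,|\hat C\cup C^*|.$$

Ties may be broken in any way, and $\hat C$ is empty if there is no AFI. Set
$$b=\exp\Big\{\frac{3(1-2p_0)^2}{8p}\Big\},\qquad \Delta_1(l)=2e^{-3\delta^2l/(8p)},\qquad \Delta_2(\alpha,l)=2n^{-\alpha l/4+4\log_b n}.$$

**Statement R** (Theorem 1 of [8]). *For all large $n$, if $0<\alpha<1$ and*
$$l>16\alpha^{-1}(\log_b n+2),\tag{1.1}$$
*then*
$$P\Big(\Lambda\le\frac{1-\alpha}{1+\alpha}\Big)\le\Delta_1(l)+\Delta_2(\alpha,l).\tag{1.2}$$

Two evident misprints have been corrected here: [8] writes $\delta=p-p_0$, and it names the noiseless matrix in place of $\mathbf Y$ when defining $\hat C$.

**1.2 Challenges and Contributions** The part of $\hat C$ outside the block is in general L-shaped, and its row and column constraints are dependent. The proof below keeps only the rows that miss the block, or only the columns, whichever are more numerous. If there are $m$ of them, the single number $m$ controls the loss of overlap, the number of candidates, and the probability that a candidate is an AFI. What remains is a geometric series.

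A second difficulty is that Statement R cannot be proved for all parameters, because it is false for some of them. Write
$$d(q\|\pi)=q\ln\frac q\pi+(1-q)\ln\frac{1-q}{1-\pi},\qquad D=d(\tau\|p).$$
The results are as follows.

- If $\ln b\le 8D$, Statement R holds with its printed constants, even without the term $\Delta_2$. This covers every $p\ge0.01$.
- If $\ln b>8D$, Statement R is false. It becomes true, again without $\Delta_2$, under the added hypothesis $l\ge2D^{-1}\ln n$. No smaller constant suffices.

**1.3 Outline** Section 2 reviews earlier work and states the standard inequalities used. Section 3 contains the whole proof of recovery. Section 4 treats the parameters for which Statement R fails, and Section 5 concludes. The appendix proves the failure result, on which Section 3 does not depend.

## 2 Background and Related Work

The closest earlier work is [8] and the analysis of Sun and Nobel [10, 11]. The appendix of [8] reduces Statement R to two lemmas and refers to Sun and Nobel for their proofs. One lemma bounds the size of $\hat C$ from below. The other excludes large AFIs with many cells outside $C^*$. As I recall its proof, the second lemma extracts a dense square from the L-shaped region and then applies a separate tail bound for the largest dense square in pure noise. I have not rechecked the versions in [10, 11], and the correction given here concerns the statement printed in [8].

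The two-part plan is due to these authors, as is the observation that rows missing the block are pure noise and yet must be dense. The present proof uses neither of their lemmas. It needs no extraction step and no result on the largest dense square.

The other techniques are also familiar. Grouping candidates by their number of wrong indices is standard in hidden community recovery [5, 9], and deleting a few bad rows is an instance of the alteration method [1]. Thresholds of the form $2\ln n/d(q\|p)$ are known for random graphs from Kang and McDiarmid [7] and Balister *et al.* [3]. The appendix borrows from [7] a small shift of the density and the use of degree sums outside an overlap. It borrows a flatness condition from [3], and the truncated second moment of a likelihood ratio from [2, 4].

The only results quoted without proof are those of Hoeffding [6, Theorem 1]. If $S$ is Binomial$(N,\pi)$, $0<\pi<q<1$ and $z\ge0$, then
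$$P(S\ge qN)\le e^{-N d(q\|\pi)},\qquad P(S\ge \pi N+z)\le e^{-2z^2/N}.\tag{2.1}$$
If also $\pi<1/2$, then
$$d(q\|\pi)\ge\frac{(q-\pi)^2}{1-2\pi}\ln\frac{1-\pi}{\pi}.\tag{2.2}$$
Inequality (2.2) serves only to check the range $p\ge 0.01$. Finally, for $1\le m\le n$ the binomial theorem gives
$$\sum_{j\le m}\binom nj\le\Big(\frac nm\Big)^m\Big(1+\frac mn\Big)^n\le\Big(\frac{en}m\Big)^m.\tag{2.3}$$

## 3 Recovery of the Block

The particular constants of Statement R play no part in the argument, so they are replaced by arbitrary constants $a$ and $A$.

**Theorem 1.** *Let $a,A>0$. There is an $n_0=n_0(p,p_0,a,A)$ such that, whenever $n\ge n_0$, $0<\alpha<1$,*
$$\alpha l\ge a\ln n\qquad\text{and}\qquad l\ge 2D^{-1}\ln n,$$
*one has*
$$P\Big(\Lambda\le\frac{1-\alpha}{1+\alpha}\Big)\le 2e^{-Al}.$$

**Proof:** Put $r=\lceil 2(A+2)/\delta^2\rceil$ and $h=(a/4)\ln n$. The number $r$ is constant, while $h$ and the lower bound on $l$ tend to infinity with $n$. Choose $n_0$ so that $n\ge n_0$ ensures
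$$\delta l\ge r,\qquad h\ge\max\{r,\,e^{2+Dr}\},\qquad h^{aD/8}\ge 8e^A.$$
Call a row or column of the array *foreign* if it does not meet $C^*$. For a square submatrix $C$, let $m(C)$ be the larger of its number of foreign rows and its number of foreign columns.

*Step 1: The estimate is not small.* Call a row or column of $C^*$ *bad* if more than $p_0(l-r)$ of its $l$ entries are 0. Since $p_0(l-r)\ge(p+\delta/2)l$, each is bad with probability at most $e^{-\delta^2l/2}$, by (2.1). The rows are independent, so the probability of more than $r$ bad rows is at most
$$2^le^{-r\delta^2l/2}\le\tfrac12e^{-Al}.$$
The same holds for columns. If neither event occurs, delete $r$ rows and $r$ columns of $C^*$, including all the bad ones. What remains is an AFI. Thus $\hat C$ has side $k\ge l-r$, except with probability at most $e^{-Al}$.

*Step 2: Poor overlap forces $m(\hat C)$ to be large.* Suppose that $k\ge l-r$ and $\Lambda\le(1-\alpha)/(1+\alpha)$. The latter inequality rearranges to $2|\hat C\cap C^*|\le(1-\alpha)(k^2+l^2)$. With $m=m(\hat C)$ and $M=\max\{k,l\}$, it follows that
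$$(k-m)^2\le|\hat C\cap C^*|\le(1-\alpha)M^2\le(1-\alpha/2)^2M^2.$$
As $k\ge M-r$, this gives $m\ge\alpha l/2-r\ge h$.

*Step 3: Such an AFI is unlikely to exist.* Fix a square $C$ of side $k\ge l-r$ with $m(C)=m\ge1$. It has $m$ foreign rows or $m$ foreign columns, and these contain $mk$ independent Bernoulli$(p)$ entries of $C$. If $C$ is an AFI, at least $\tau mk$ of those entries are 1. By (2.1),
$$P(C\text{ is an AFI})\le e^{-Dmk}.\tag{3.1}$$
There are at most $4^l$ choices for the non-foreign rows and columns of $C$. By (2.3), there are at most $(en/m)^{2m}$ choices for the foreign ones. Hence the probability that some square AFI has side at least $l-r$ and $m(C)\ge h$ is at most
$$4^l\sum_{m\ge h}\Big[\Big(\frac{en}{m}\Big)^2e^{-D(l-r)}\Big]^m.\tag{3.2}$$
Let $x=Dl/(2\ln n)$, so that $x\ge1$ and $e^{-Dl}=n^{-2x}$. Since $e^{2+Dr}\le h\le n$, the bracket is at most
$$e^{2+Dr}\,h^{-2}\,n^{-2(x-1)}\le e^{2+Dr}\,h^{-2x}\le h^{-x}\le\tfrac12.$$
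Therefore (3.2) is at most
$$2\cdot4^l\,h^{-xh}=2\big(4h^{-aD/8}\big)^l\le e^{-Al}.$$
Adding the exceptional probability from Step 1 completes the proof. ∎

**Corollary 1.** *For $n\ge n_0(p,p_0)$ and $0<\alpha<1$, conditions (1.1) and $l\ge2D^{-1}\ln n$ imply*
$$P\Big(\Lambda\le\frac{1-\alpha}{1+\alpha}\Big)\le\Delta_1(l).$$
*If $\ln b\le8D$, the second condition follows from the first, so Statement R holds. This is the case whenever $p\ge0.01$.*

**Proof:** Apply Theorem 1 with $a=16/\ln b$ and $A=3\delta^2/(8p)$. If $\ln b\le 8D$, then (1.1) gives $l>16\ln n/\ln b\ge2D^{-1}\ln n$.

For the last claim, let $w=(1-p)/p\in(1,99]$. The function $(\ln w)/(w-1)$ is decreasing, and $\tau-p>1-2p_0$. So (2.2) gives
$$\frac{pD}{(1-2p_0)^2}\ge\frac{\ln w}{w-1}\ge\frac{\ln99}{98}>\frac3{64},$$
which implies $8D>\ln b$. ∎

The value of $n_0$ above is very large, but the three steps can also be evaluated directly. Consider the example of [8], where $n=800$, $l=400$, $p=0.1$, $p_0=0.15$ and $\alpha=1/4$, and take $r=20$. A bad row has at least 58 zeros, which by the first bound in (2.1) has probability below $e^{-4}$. By the same bound, more than 20 rows are bad with probability below $e^{-8.6}$, and likewise for columns. Step 2 gives $m\ge30$, and the bracket in (3.2) is below $e^{-570}$. Summing over $m\ge30$ yields $P(\Lambda\le3/5)<0.0004$, compared with the value $0.047$ given in [8].

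Corollary 1 of [8] concerns a sequence of these problems with block sides $l_n$ satisfying $l_n/\ln n\to\infty$. It is meant to give a rate at which the overlap tends to 1. In that setting, (3.1) gives exact recovery for all $0<p<p_0<1/2$.

**Corollary 2.** *If $l_n/\ln n\to\infty$, then almost surely $\hat C_n=C_n^*$ for all large $n$.*

**Proof:** Write $l=l_n$. By (2.1), $C^*$ fails to be an AFI with probability at most $2le^{-2\delta^2l}$. Any other square $C$ of side at least $l$ has $m=m(C)\ge1$, and it omits at most $m$ rows and at most $m$ columns of $C^*$. It is thus determined by four sets of at most $m$ indices each. By (3.1),
$$P(\hat C\ne C^*)\le2le^{-2\delta^2l}+\sum_{m\ge1}\big[(n+1)^4e^{-Dl}\big]^m=O(n^{-2}).$$
The Borel–Cantelli lemma finishes the proof. ∎

## 4 Failure of Recovery for Small Blocks

The constant $2D^{-1}$ in Theorem 1 is best possible.

**Theorem 2.** *Fix $0<c<2/D$ and let $l=\lceil c\ln n\rceil$. Then $\Lambda\to0$ in probability as $n\to\infty$.*

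The reason is that noise alone produces a square AFI of side close to $2D^{-1}\ln n$. An AFI that large is unlikely to contain a substantial part of the smaller block. The appendix gives the full proof.

**Corollary 3.** *Statement R holds for the pair $(p,p_0)$ if and only if $\ln b\le8D$.*

**Proof:** Sufficiency is Corollary 1. Suppose that $\ln b>8D$. Take any $c$ with $16/\ln b<c<2/D$, and then a fixed $\alpha<1$ with $\alpha c>16/\ln b$. For large $n$, the side $l=\lceil c\ln n\rceil$ satisfies (1.1). The left side of (1.2) tends to 1 by Theorem 2. The right side tends to 0, because $\Delta_1(l)\to0$ and (1.1) gives $\Delta_2(\alpha,l)\le2n^{-8}$. ∎

For example, $p=0.001$ and $p_0=0.25$ give $\ln b=93.75$ and $8D<37$. More generally, for each fixed $p_0$ the statement fails for all sufficiently small $p$, since $\ln b$ grows like $1/p$ while $D\le\ln(1/p)$.

## 5 Conclusion

For fixed $0<p<p_0<1/2$ and large $n$, recovery of a square block by the AFI criterion follows from deleting a bounded number of rows and columns and summing one geometric series. This proves the theorem of Liu *et al.*, with a smaller error bound, for every pair $(p,p_0)$ for which it is true. For the other pairs, the same proof applies once the hypothesis $l\ge2D^{-1}\ln n$ is added, and the constant in that hypothesis is optimal.

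## 6 Appendix

The two lemmas below are used only for the negative result, Theorem 2.

**Lemma 1.** *Let $l=O(\ln n)$ and fix $0<\kappa<2/D$. With probability tending to 1, $\mathbf Y$ contains a square AFI of side $k=\lceil\kappa\ln n\rceil$.*

**Proof:** Work within the foreign rows and columns. They form an $N\times N$ matrix of independent Bernoulli$(p)$ entries, where $N=n-l$. For $q\in(\tau,1)$, let $\beta=\ln\frac{q(1-p)}{p(1-q)}>0$. Since $\kappa D<2$, one can fix $q$ close to $\tau$, and then small $\eta,\gamma>0$, such that for large $n$
$$k\Big(\tfrac12d(q\|p)+\beta\eta\Big)\le(1-\gamma)\ln n.\tag{6.1}$$
For a set $B$ of cells containing $y(B)$ ones, the likelihood ratio of Bernoulli$(q)$ entries to Bernoulli$(p)$ entries is
$$L(B)=\exp\big\{|B|\,d(q\|p)+\beta\,(y(B)-q|B|)\big\}.$$
It has mean 1 and is multiplicative over disjoint sets.

For a $k\times k$ submatrix $C$, let $G_C$ be the event that $C$ is an AFI and that, for all $u$ and $v$, every $u\times v$ submatrix $B$ of $C$ satisfies $y(B)\le quv+\eta k(u+v)$. Let $W$ be the average of $L(C)\mathbf 1_{G_C}$ over all $C$. Then $EW$ is the probability of $G_C$ when the entries are Bernoulli$(q)$. By (2.1) and $(u+v)^2\ge4uv$,
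$$EW\ge1-2ke^{-2(q-\tau)^2k}-4^ke^{-8\eta^2k^2}\to1.$$

Suppose that $C$ and $C'$ share $u$ rows and $v$ columns. Since $uv\le k(u+v)/2$, inequality (6.1) shows that $L(C\cap C')\le n^{(1-\gamma)(u+v)}$ on $G_C$. Also $L(C)L(C')=L(C\cap C')L(C\cup C')$, so
$$E\big[L(C)\mathbf 1_{G_C}\,L(C')\mathbf 1_{G_{C'}}\big]\le n^{(1-\gamma)(u+v)}.$$
Two independent uniform $k$-subsets of an $N$-set share exactly $u$ elements with probability at most $\binom ku(k/N)^u\le(k^2/N)^u$. Hence
$$EW^2\le\Big(\sum_{u\ge0}\big(k^2n^{1-\gamma}/N\big)^u\Big)^2\to1.$$
By the Cauchy–Schwarz inequality, $P(W>0)\ge(EW)^2/EW^2\to1$. When $W>0$, some $C$ is an AFI. ∎

**Lemma 2.** *A fixed $k\times k$ submatrix $C$ with $s$ foreign rows and $t$ foreign columns is an AFI with probability at most*
$$\exp\big\{-Dks-2(\tau-p)^2(k-s)^2\,t/k\big\}.$$
*The same bound holds with $s$ and $t$ exchanged.*

**Proof:** Let $\phi(z)=\ln(1-p+pe^z)-\tau z$ and $\lambda=\ln\frac{\tau(1-p)}{p(1-\tau)}>0$. Direct calculation gives
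$$\phi(0)=0,\quad\phi'(0)=p-\tau,\quad\phi(\lambda)=-D,\quad\phi'(\lambda)=0,\quad\phi''\le\tfrac14.$$
Let $S$ be the sum of $Y_{ij}-\tau$ over the cells of $C$ in foreign rows, and let $T$ be the corresponding sum for foreign columns. If $C$ is an AFI, then $S,T\ge0$. For $\mu\ge0$, Markov's inequality and Taylor's theorem therefore give
$$\begin{aligned}
\ln P(C\text{ is an AFI})&\le\ln Ee^{\lambda S+\mu T}\\
&=s(k-t)\phi(\lambda)+st\,\phi(\lambda+\mu)+(k-s)t\,\phi(\mu)\\
&\le-Dks+t\big[k\mu^2/8-(k-s)(\tau-p)\mu\big].
\end{aligned}$$
Take $\mu=4(k-s)(\tau-p)/k$. Transposing the matrix gives the second claim. ∎

**Proof of Theorem 2:** Fix $0<\theta<1$ and $c'\in(c,2/D)$, and put
$$\rho=2(\tau-p)^2\theta^2c^2(1-c/c')>0.$$
Choose $\kappa\in(c',2/D)$ so close to $2/D$ that $(2/D)(2-D\kappa)\le\rho/2$. By Lemma 1, $\hat C$ has side at least $\kappa\ln n$ with probability tending to 1. It remains to show that, with probability tending to 1, no square AFI of side $k\ge\kappa\ln n$ has overlap greater than $\theta$ with $C^*$.

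Let $C$ be a square with such a side and overlap. Suppose it has $s$ foreign rows and $t$ foreign columns, and let $m=\max\{s,t\}$. Then $(k-s)(k-t)>\theta l^2$. Both factors are at most $l$, so both exceed $\theta l\ge\theta c\ln n$. For large $n$, both $s/k$ and $t/k$ are at least $1-l/k\ge1-c/c'$. Lemma 2 now gives
$$P(C\text{ is an AFI})\le\exp\{-Dkm-\rho\ln^2n\}.$$

For each triple $(k,s,t)$ there are at most $4^ln^{2m}$ such squares. Moreover,
$$m(2\ln n-Dk)\le\tfrac12\rho\ln^2n.$$
Indeed, the left side is nonpositive if $k\ge2D^{-1}\ln n$. Otherwise $m\le k<2D^{-1}\ln n$ and $2\ln n-Dk\le(2-D\kappa)\ln n$, so the choice of $\kappa$ applies.

Summing over at most $(n+1)^3$ triples, the probability that any of these squares is an AFI is at most
$$(n+1)^3\,4^l\exp\{-\tfrac12\rho\ln^2n\}.$$
This tends to 0 because $l=O(\ln n)$. Hence $P(\Lambda>\theta)\to0$. ∎
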